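# A SHORT PROOF OF THE SOLP ROUTING GUARANTEE BY PAIRWISE COMPARISON OF EXPERTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Stochastic online linear programming (SOLP) routes tokens in a mixture-of-experts layer using one price per expert and one price for compute. Its main guarantee is that score shortfall and constraint violations decay as $\mathcal O(1/\sqrt U)$ over $U$ price updates. We give a short proof for scores in $[0,1]$ that uses no optimal multipliers, strong duality, feasibility margin or tuned projection. Once one expert's price exceeds another's by more than $1$, no token selects the first without the second, so the gap between their loads stops growing. This leads to violation bounds for every score sequence. The shortfall bound, for i.i.d. scores, is a standard telescoping sum. The two prices may follow arbitrary and different update schedules. For routing probabilities, and more generally when the original balance constant $B_{\mathsf{bal}}$ is at least $1$, we recover the original bounds with absolute implied constants. Otherwise our implied constant is of order $1/B_{\mathsf{bal}}$, which is unavoidable in general.

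## 1 INTRODUCTION AND CONTRIBUTION

A mixture-of-experts (MoE) router must send tokens to suitable experts while keeping the experts evenly loaded. One approach adjusts each expert's score by a price that responds to its load (Wang et al., 2024). The SOLP paper (Anonymous, 2027) adds a price for compute, lets the number of experts vary between tokens, and proves that the resulting online router approaches the value and feasibility of a hindsight linear program (LP).

That analysis goes through the optimal dual solution. It bounds the optimal multipliers using the geometry of the routing polytope, chooses projection sets around them, and converts a dual regret bound into primal guarantees. We show that the same guarantee follows from the order in which the router picks experts. Our argument has three features:

- **Violations by pairwise comparison** (Section 3 and Appendix A.1): We look at the token at which a running load count reaches its extreme value. That token's choice bounds the prices, and the prices bound the count. No probability or duality is involved.
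- **Update schedules at no extra cost** (Theorem 1): The violation proof only needs each price to stay close to its count. Each violation bound depends on its own group's step size alone, and the shortfall bound is a sum over the groups.
- **Explicit constants** (Corollary 2): The balance margin $\min\{k_{\rm tar}/E,\,1-k_{\rm tar}/E\}$ disappears from both the step sizes and the bounds.

Our target is Corollary 1 of the SOLP paper, the form of its main theorem stated in its main text. Its appendices were not available to us, so we cannot compare our statements word for word with its Theorem 8. Our Theorem 1 has the two properties attributed to that result, additivity and general update partitions, for the budget and balance groups. For completeness, Appendix B.3 treats abstract groups by a known argument, for which we claim no simplification.

We next place the proof among the closest earlier arguments.

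**Proofs through an optimal multiplier.** The shortest general analysis we know is that of Neely (2014). It combines a quadratic drift bound with a Lagrange multiplier and solves a quadratic inequality for the queue norm. To obtain explicit routing bounds this way, one must also prove that a multiplier exists and bound it. Our violation proof needs none of these steps. Our shortfall proof is the usual weak-duality and telescoping argument (cf. Neely, 2014; Li et al., 2020; Balseiro et al., 2023) and is not new.

**Proofs through bounded prices.** Li et al. (2020) and Balseiro et al. (2023) bound prices along every sample path, and we take this strategy from them. Their settings have a null action that leaves slack in every constraint. Routing has none, because balance is an equality and the lower guardrail can force a token to take an expensive expert. Chiefari et al. (2026) handle general inequality constraints using a Slater margin and regret on subintervals. We avoid margins by bounding differences between experts first and their common level second.

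**Related comparisons of loads.** Pairwise bounds on cumulative service are familiar from fair scheduling (Golestani, 1994; Sheng et al., 2024). For MoE, Han & Zhong (2025) derive a pairwise preference rule and approximate balance for fixed scores under sign updates. Hou & Yurtsever (2026) observe that the accumulated bias of an unused expert eventually overcomes any score gap. Our contribution is to turn such a comparison into a complete violation proof with variable cardinality, a compute price and delayed updates.

## 2 THE ROUTING LP AND THE SOLP ALGORITHM

**Primal LP.** There are $E$ experts and $H$ tokens, with score vectors $c_i\in[0,1]^E$. Fix integers $0\le k_{\min}\le k_{\max}\le E$ and a real target $k_{\rm tar}\in[k_{\min},k_{\max}]$ with $0<k_{\rm tar}<E$. Put

$$w=k_{\max}-k_{\min},\qquad \mathcal P=\{y\in[0,1]^E:\ k_{\min}\le \mathbf 1^\top y\le k_{\max}\}.$$

The budget residual is $h^{\mathsf{bud}}(y)=\mathbf 1^\top y-k_{\rm tar}$. We treat both versions of the balance residual:

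$$h^{\mathsf{bal}}(y)=y-\tfrac{k_{\rm tar}}{E}\mathbf 1\quad\text{(fixed target)},\qquad h^{\mathsf{bal}}(y)=y-\tfrac{\mathbf 1^\top y}{E}\mathbf 1\quad\text{(realized average)}.$$

For $y\in\mathcal P$, either version is a difference of two vectors in $[0,1]^E$ whose coordinate sums are at most $k_{\max}$. Hence

$$|h^{\mathsf{bud}}(y)|\le w,\qquad \|h^{\mathsf{bal}}(y)\|_\infty\le1,\qquad \|h^{\mathsf{bal}}(y)\|_2^2\le 2k_{\max}. \tag{1}$$

The hindsight value $\mathrm{OPT}_H$ is the maximum of $\sum_i c_i^\top y_i$ over $y_1,\dots,y_H\in\mathcal P$, subject to $\sum_i h^{\mathsf{bud}}(y_i)\le0$ and $\sum_i h^{\mathsf{bal}}(y_i)=0$. The choice $y_i=(k_{\rm tar}/E)\mathbf 1$ is feasible.

**Selection rule.** Token $i$ faces prices $\lambda_i\in\mathbb R^E$ and $\tau_i\ge0$. Define

$$s_{i,e}=c_{i,e}-\lambda_{i,e}-\tau_i,\qquad k_i=\min\big\{k_{\max},\ \max\{k_{\min},\,|\{e:s_{i,e}>0\}|\}\big\}. \tag{2}$$

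The token takes the $k_i$ experts with the largest $s_{i,e}$, with ties broken by any fixed rule. Its choice is recorded as $x_i\in\{0,1\}^E$.

**Price updates.** Each group $j\in\{\mathsf{bal},\mathsf{bud}\}$ has a fixed partition of the tokens into consecutive blocks. Let $K_j$ be the largest block length and $Q_j$ the sum of the squared block lengths. Prices start at zero. Each changes only at the end of one of its own blocks $I$, by

$$\lambda\leftarrow\lambda+\alpha\sum_{i\in I}h^{\mathsf{bal}}(x_i),\qquad \tau\leftarrow\Big[\tau+\beta\sum_{i\in I}h^{\mathsf{bud}}(x_i)\Big]_+, \tag{3}$$

where $\alpha,\beta>0$. For batches of $K$ tokens, this is the SOLP update with $\eta_\lambda=\alpha K$ and $\eta_\tau=\beta K$. The projection sets are simply $\mathbb R^E$ and $[0,\infty)$. Appendix B.2 covers compact projection sets, nonzero initial prices and unknown horizons.

## 3 THEORETICAL GUARANTEES

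**The guarantee to be proved.** The three error measures are

$$\mathrm{Reg}_H=\frac1H\Big(\mathrm{OPT}_H-\sum_i c_i^\top x_i\Big),\qquad \mathrm{Viol}^{\mathsf{bud}}_H=\Big[\sum_i h^{\mathsf{bud}}(x_i)\Big]_+,\qquad \mathrm{Viol}^{\mathsf{bal}}_H=\sum_i h^{\mathsf{bal}}(x_i).$$

With $R_{\max}=\max_{y\in\mathcal P}\mathbb E[c_i^\top y]$, assumed positive, the SOLP paper sets

$$B_{\mathsf{bal}}=\frac{R_{\max}}{\min\{k_{\rm tar}/E,\,1-k_{\rm tar}/E\}},\qquad \mathcal C_{\rm MoE}=(1+B_{\mathsf{bal}})\,w+B_{\mathsf{bal}}\sqrt{k_{\max}}.$$

For stationary scores, $U=H/K$ equal batches, and suitable step sizes and projection sets, it asserts

$$\mathbb E[\mathrm{Reg}_H],\ \ \frac{\mathbb E[\mathrm{Viol}^{\mathsf{bud}}_H]}{H}\ \le\ \mathcal O\Big(\frac{\mathcal C_{\rm MoE}}{\sqrt U}\Big),\qquad \frac{\mathbb E\|\mathrm{Viol}^{\mathsf{bal}}_H\|_2}{H}\le\mathcal O\Big(\frac{\sqrt E\,\mathcal C_{\rm MoE}}{\sqrt U}\Big). \tag{4}$$

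We read "stationary" as i.i.d., as is usual in stochastic online LP. We infer the score range $[0,1]$ from that paper's bounds $R_{\max}\le k_{\max}$ and $\tau^\star\le1+B_{\mathsf{bal}}$.

**Why no optimal multiplier is needed.** By (3), prices are delayed, rescaled load counts. Rule (2) then supplies three barriers. An expert far ahead of another cannot gain on it. When all prices are high, tokens take $k_{\min}$ experts and the total excess cannot rise. When all prices are low, tokens take $k_{\max}$ experts and it cannot fall. These barriers give part (a) below.

**Theorem 1 (Guarantees for Arbitrary Update Partitions).** *Run (2)–(3) with either balance residual, scores in $[0,1]^E$, and step sizes satisfying $\alpha K_{\mathsf{bal}}\le1$ and $\beta wK_{\mathsf{bud}}\le1$.*

*(a) For every score sequence,*

$$\mathrm{Viol}^{\mathsf{bud}}_H\le 6/\beta,\qquad \|\mathrm{Viol}^{\mathsf{bal}}_H\|_\infty\le 8/\alpha .$$

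*(b) Suppose the $c_i$ have a common law and each $c_i$ is independent of $(\lambda_i,\tau_i)$, as holds for i.i.d. scores. Then*

$$H\,\mathbb E[\mathrm{Reg}_H]\le \alpha k_{\max}Q_{\mathsf{bal}}+\tfrac12\beta w^2Q_{\mathsf{bud}} .$$

**Corollary 2 (The SOLP Convergence Rates).** *Let the scores be i.i.d. in $[0,1]^E$, and let both groups use $U$ batches of $K$ tokens. Take $\eta_\lambda=1/\sqrt{k_{\max}U}$ and $\eta_\tau=1/(w\sqrt U)$, with any $\eta_\tau>0$ if $w=0$. Then*

$$\mathbb E[\mathrm{Reg}_H]\le\frac{\sqrt{k_{\max}}+w/2}{\sqrt U},\qquad \frac{\mathrm{Viol}^{\mathsf{bud}}_H}{H}\le\frac{6w}{\sqrt U},\qquad \frac{\|\mathrm{Viol}^{\mathsf{bal}}_H\|_\infty}{H}\le\frac{8\sqrt{k_{\max}}}{\sqrt U}. \tag{5}$$

*Consequently (4) holds with implied constant $8\max\{1,1/B_{\mathsf{bal}}\}$. This constant is $8$ when the scores are routing probabilities.*

**Discussion of the guarantees.** Taking $U=N$ gives the rate over $N$ training steps. Taking $U=T$ gives the rate over $T$ positions for `Batch-OLP` and `Sequence-OLP`. The violation bounds strengthen (4): they control each expert separately, and they hold surely, even when scores drift or react to earlier routing. With common batches, part (b) permits arbitrary dependence inside a batch, provided different batches are independent.

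The factor $1/B_{\mathsf{bal}}$ matters only for unnormalized scores of expected total mass below $1$. It reflects a limitation of statement (4) itself. When $w=0$, shrinking the scores sends $\mathcal C_{\rm MoE}$ to zero, while integer loads can remain unequal. Appendix B.1 shows that no implied constant depending on $B_{\mathsf{bal}}$ alone can be of smaller order. Appendix A contains the complete proofs of Theorem 1 and Corollary 2.

## 4 CONCLUSION

For scores in $[0,1]$, the approximate feasibility of SOLP follows from its selection order and holds on every input. Randomness and weak duality are needed only to compare its score with the hindsight LP. Separating these two facts removes the optimal multipliers, their bounds and the tuned projections from the analysis.

## AI USE STATEMENT

This paper, including its proofs, was written by an AI model. The proofs have not been independently verified.

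## A PROOFS OF THE MAIN RESULTS

### A.1 Violations: Proof of Theorem 1(a)

For $0\le i\le H$, define the counters

$$v_i=\alpha\sum_{n\le i}h^{\mathsf{bal}}(x_n),\qquad \sigma_i=\beta\sum_{n\le i}h^{\mathsf{bud}}(x_n).$$

We must show $\sigma_H\le6$ and $\|v_H\|_\infty\le8$. The mean coordinate of $v_i$ is $\bar v_i=\gamma\sigma_i$, where $\gamma=\alpha/(\beta E)$ for the fixed target and $\gamma=0$ for the realized average. Thus $\bar v$ is largest where $\sigma$ is largest, and smallest where $\sigma$ is smallest.

At the boundaries of their own blocks, the prices satisfy $\lambda=v$ and $0\le\tau-\sigma\le-\min_n\sigma_n$. The second relation is the usual property of a queue (Lindley, 1952): $\tau-\sigma$ starts at $0$, changes only when the truncation in (3) acts, and then rises to $-\sigma$. Within one of its own blocks, each counter coordinate moves by at most $1$, by (1) and the step-size conditions. Hence

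$$|\lambda_{i,e}-v_{i,e}|\le1,\qquad \sigma_i-1\le\tau_i\le\sigma_i-\min_n\sigma_n+1. \tag{6}$$

All counters start at $0$, so only positive maxima and negative minima need bounding. The token that first attains such an extremum moves the counter strictly toward it.

**Largest gap.** Let $v_{i,e}-v_{i,f}$ first attain a positive maximum at $i$. Token $i$ took $e$ and not $f$, so $s_{i,e}\ge s_{i,f}$ and therefore $\lambda_{i,e}-\lambda_{i,f}\le1$. By (6), the maximum is at most $3$. Averaging over $f$ gives, for all $i$ and $e$,

$$|v_{i,e}-\bar v_i|\le3,\qquad |\lambda_{i,e}-\bar v_i|\le4. \tag{7}$$

**Highest level.** Let $\sigma$ first attain a positive maximum at $i$. Token $i$ took more than $k_{\rm tar}\ge k_{\min}$ experts, so some $s_{i,e}>0$. Thus $\tau_i+\lambda_{i,e}<1$, and (7) gives $\tau_i+\bar v_i<5$. Both terms are nonnegative, so $\bar v_i<5$ and $\sigma_i\le\tau_i+1<6$.

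**Lowest level.** Let $\sigma$ first attain a negative minimum at $i$. Token $i$ took fewer than $k_{\rm tar}\le k_{\max}$ experts, so some $s_{i,e}\le0$. Thus $\tau_i+\lambda_{i,e}\ge0$, and (7) gives $\tau_i+\bar v_i\ge-4$. Here $\tau_i\le1$ by (6), so $\bar v_i\ge-5$.

At all times, therefore, $\sigma_i\le6$ and $|\bar v_i|\le5$. By (7), $\|v_i\|_\infty\le8$. $\square$

### A.2 Score Shortfall: Proof of Theorem 1(b)

Write $p=(p^{\mathsf{bal}},p^{\mathsf{bud}})=(\lambda,\tau)$ with $\tau\ge0$, and define

$$L(c,p,y)=c^\top y-\sum_j\langle p^j,h^j(y)\rangle,\qquad g(p)=\mathbb E\max_{y\in\mathcal P}L(c_1,p,y),\qquad g^\star=\inf_p g(p).$$

Any hindsight-feasible solution satisfies $\sum_ic_i^\top y_i\le\sum_iL(c_i,p,y_i)$ for every $p$. Hence $\mathbb E[\mathrm{OPT}_H]\le Hg^\star$.

Next, $L(c_i,p_i,y)$ equals $s_i^\top y$ plus a term not depending on $y$. For the realized average this uses $\mathbf 1^\top\lambda_i=0$, which (3) preserves. Among vectors of a given mass, $s_i^\top y$ is maximized by filling experts in decreasing order of $s_{i,e}$. The resulting value increases with the mass until the positive entries are exhausted, and is nonincreasing afterwards. So the choice $x_i$ in (2) maximizes $L(c_i,p_i,\cdot)$ over $\mathcal P$. By independence,

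$$\mathbb E\,L(c_i,p_i,x_i)=\mathbb E\,g(p_i)\ge g^\star. \tag{8}$$

Let group $j$ have step size $\alpha_j$ and satisfy $\|h^j\|_2\le G_j$. Truncation does not increase the norm, so a block $I$ raises $\|p^j\|_2^2/(2\alpha_j)$ by at most

$$\sum_{i\in I}\langle p_i^j,h^j(x_i)\rangle+\tfrac12\alpha_jG_j^2|I|^2 .$$

Sum over blocks and groups, take expectations, and apply (8). With $p_{\rm end}$ denoting the final prices,

$$Hg^\star-\mathbb E\sum_ic_i^\top x_i+\sum_j\frac{\mathbb E\|p^j_{\rm end}\|_2^2}{2\alpha_j}\ \le\ \frac12\sum_j\alpha_jG_j^2Q_j. \tag{9}$$

Drop the nonnegative third term, use $\mathbb E[\mathrm{OPT}_H]\le Hg^\star$, and insert $G_{\mathsf{bal}}^2=2k_{\max}$ and $G_{\mathsf{bud}}=w$ from (1). $\square$

### A.3 Rates: Proof of Corollary 2

The step-size conditions hold because $\eta_\lambda\le1$ and $w\eta_\tau\le1$. Substituting $\alpha=\eta_\lambda/K$, $\beta=\eta_\tau/K$ and $Q_j=K^2U$ into Theorem 1 gives (5). If $w=0$, the budget residual vanishes identically.

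To obtain (4), use $\|\cdot\|_2\le\sqrt E\,\|\cdot\|_\infty$ and

$$w+\sqrt{k_{\max}}\le\max\{1,1/B_{\mathsf{bal}}\}\,\mathcal C_{\rm MoE}.$$

Finally, testing $y=(k_{\rm tar}/E)\mathbf 1$ in the definition of $R_{\max}$ shows $B_{\mathsf{bal}}\ge\mathbb E[\mathbf 1^\top c_i]$, which equals $1$ for routing probabilities. $\square$

## B COMPLEMENTS

Nothing in this appendix is used in Appendix A.

### B.1 The Implied Constant for Small Scores

Take $E=2$, $k_{\min}=k_{\rm tar}=k_{\max}=1$, $K=1$ and $c_i=(\varepsilon,\varepsilon)$. Then $\mathcal C_{\rm MoE}=B_{\mathsf{bal}}=2\varepsilon$. For odd $U$ the two loads differ by at least $1$, so every router has $\|\mathrm{Viol}^{\mathsf{bal}}_H\|_2\ge1/\sqrt2$. The implied constant in (4) is therefore at least $1/(2UB_{\mathsf{bal}})$. This is unbounded as $\varepsilon\to0$ for each odd $U$, and $U=1$ shows that order $1/B_{\mathsf{bal}}$ is necessary. We do not claim that the factor is needed for every choice of parameters with $B_{\mathsf{bal}}<1$.

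The dependence can be confined to the balance bound. If $B_{\mathsf{bal}}<1$, multiply $\eta_\lambda$ by $B_{\mathsf{bal}}$. Theorem 1 then gives the three bounds of (4) with constants $1$, $6$ and $8/B_{\mathsf{bal}}^2$.

### B.2 Variants of the Algorithm

**Compact projection sets.** Appendix A.1 gives $\|\lambda\|_\infty\le8$ at all times. The price $\tau$ rises over a block only if some adjusted score in that block is positive, which requires $\tau<9$. It then rises by at most $1$. Projecting onto $[-8,8]^E\times[0,10]$ therefore leaves the trajectory unchanged.

**Nonzero initial prices.** Suppose the initial prices have entries of absolute value at most $r$, with $\tau_1\ge0$ and, for the realized average, $\mathbf 1^\top\lambda_1=0$. The slack $1$ in (6) becomes $1+r$, so the bounds in part (a) grow by a factor of at most $1+r$. The telescoping sum adds $\|\lambda_1\|_2^2/(2\alpha)+\tau_1^2/(2\beta)$ to part (b).

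**Unknown horizon.** Restart the prices from zero in epochs of $1,2,4,\dots$ batches, tuning each epoch for its planned length. Violations are subadditive across epochs. The shortfall bounds also add, because (9) compares every token with the same number $g^\star$. Since $\sum_{2^m\le U}2^{m/2}<4\sqrt U$, the bounds (5) hold up to a factor of $4$, with step sizes that do not depend on $U$.

### B.3 Abstract Resource Groups

The pairwise argument uses the structure of routing. For abstract groups, violation bounds follow from (9) if a bounded multiplier is assumed. This is the argument of Neely (2014), with one step size per group.

Let $\mathcal P$ be any compact set, and let the scores be bounded and i.i.d. Take finitely many groups, each with its own partition and a continuous residual $h^j$ satisfying $\|h^j\|_2\le G_j$, where $G_j>0$. A group is either an equality, updated like $\lambda$, or a coordinatewise inequality, updated like $\tau$. Assume the hindsight program is feasible, prices start at zero, and $x_i$ maximizes $L(c_i,p_i,\cdot)$ by a fixed measurable rule. Let $W_j$ be the Euclidean norm of $\sum_ih^j(x_i)$ for an equality, and of its positive part for an inequality.

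**Proposition 3 (Additive Bounds for Abstract Groups).** *Suppose $g$ has a minimizer $p_\star$ with $\|p_\star^j\|_2\le B_j$. Choose $D_j>B_j$ and $\alpha_j=D_j/(G_j\sqrt{Q_j})$, and put $A=\sum_jD_jG_j\sqrt{Q_j}$. Then*

$$H\,\mathbb E[\mathrm{Reg}_H]\le A/2,\qquad \sum_j(D_j-B_j)\,\mathbb E[W_j]\le A.$$

*Proof.* The derivations of $\mathbb E[\mathrm{OPT}_H]\le Hg^\star$ and (9) apply unchanged. The right side of (9) is $A/2$, which proves the first claim.

Since $\mathbb E\,L(c_i,p_\star,x_i)\le g^\star$, we have $\mathbb E\sum_ic_i^\top x_i\le Hg^\star+\sum_jB_j\mathbb E[W_j]$. Truncation only raises coordinates, so $\|p^j_{\rm end}\|_2\ge\alpha_jW_j$. Therefore

$$\frac{\|p^j_{\rm end}\|_2^2}{2\alpha_j}\ge\frac{\alpha_jW_j^2}{2}\ge D_jW_j-\frac{D_j^2}{2\alpha_j}.$$

Substitute both inequalities into (9) and use $\sum_jD_j^2/(2\alpha_j)=A/2$. $\square$
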